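# THE OPTIMAL STRONG ERROR OF LANGEVIN MONTE CARLO AT EVERY ORDER OF SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With $N$ gradient evaluations, randomized schemes approximate the overdamped Langevin dynamics in $\mathbb R^d$ with strong error $O(\sqrt d\,N^{-1})$ under a Lipschitz gradient, and $O(dN^{-3/2})$ if the Hessian is also Lipschitz. We determine the best possible error at every order of smoothness. If the derivatives of the potential of orders $2,\dots,r+1$ are bounded in operator norm, it is

$$\frac{\sqrt d}{N}\prod_{j=1}^{r-1}\min\Big\{1,\sqrt{d^j/N}\Big\}.$$

A new Hessian-free scheme, based on randomized Abel–Goncharov quadrature, attains this rate for all $d$ and $N$. For every $\delta>0$ and all sufficiently large $d$, no adaptive randomized algorithm improves it by more than a factor $O(N^\delta)$. This holds even for strongly convex potentials, with the whole Brownian path given and a full Hessian returned at every query. Thus the convergence order rises by $1/2$ each time $N$ passes a power of $d$, until the smoothness is exhausted. The optimal dimension exponent at strong order $\gamma\in\{1,\frac32,2,\dots\}$ is $\gamma^2-\frac32\gamma+1$, and Hessians improve no exponent.

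## 1 INTRODUCTION

Langevin Monte Carlo (LMC) algorithms draw approximate samples from $\pi(\mathrm dx)\propto e^{-U(x)}\mathrm dx$ on $\mathbb R^d$ by discretizing the overdamped Langevin dynamics

$$\mathrm dX_t=-\nabla U(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad X_0=0.\tag{1}$$

Wasserstein guarantees for higher-order LMC are commonly derived from the *strong error*. This is the root mean-square distance between the numerical and exact solutions driven by the same Brownian motion.

Several rates are known in terms of the stepsize $h$. Randomized evaluation times (Kruse & Wu, 2019; Shen & Lee, 2019) give $O(\sqrt d\,h)$ under a Lipschitz gradient; see Wang & Yang (2026). Runge–Kutta methods give $O(d^{3/2}h^{3/2})$ when the first three derivatives of $U$ are Lipschitz (Li et al., 2019; Yang & Wang, 2026). Our starting point is Anonymous (2026), which adds a linear control variate to the randomized midpoint rule. It obtains $O(dh^{3/2})$ under a Lipschitz gradient and Hessian, for a Taylor scheme and for a Hessian-free variant. Itô–Taylor schemes reach any order (Kloeden & Platen, 1992), but use higher derivative tensors at every step.

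Lower bounds are scarcer. Many concern limited information about $W$ (Clark & Cameron, 1980; Ellinger et al., 2025), whereas the expensive object in LMC is $U$. The closest result is that of Cao et al. (2021), who prove that $\sqrt d\,N^{-3/2}$ is optimal for the *underdamped* dynamics with a Lipschitz gradient. To our knowledge, no earlier bound shows that a dimension factor larger than $\sqrt d$ is necessary for (1). This leaves two questions.

**(Q1).** *Given the smoothness of $U$, what is the smallest strong error attainable with $N$ gradient evaluations in dimension $d$?*

**(Q2).** *Can algorithms that evaluate the Hessian do better?*

Suppose that $\nabla U$ has $r$ bounded derivatives, and define

$$E_k(N,d):=d^{\frac12+\frac{k(k-1)}4}N^{-\frac{k+1}2},\qquad \mathcal E_r(N,d):=\min_{1\le k\le r}E_k(N,d).\tag{2}$$

Since $E_{k+1}/E_k=\sqrt{d^k/N}$, the quantity $\mathcal E_r$ is the product displayed in the abstract. We show that it answers (Q1). For $r\ge5$, its first four regimes are as follows.

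| Number of queries | $N\le d$ | $d\le N\le d^2$ | $d^2\le N\le d^3$ | $d^3\le N\le d^4$ |
|---|---|---|---|---|
| Optimal error | $d^{1/2}N^{-1}$ | $dN^{-3/2}$ | $d^2N^{-2}$ | $d^{7/2}N^{-5/2}$ |

**Contributions.**

- For every $r$, we construct a Hessian-free scheme with error $O(\mathcal E_r)$. The rates for $r\ge3$ are new.
- We prove a lower bound that matches up to an arbitrarily small power of $N$, for all adaptive randomized algorithms with Hessian access. At the level of exponents, the answer to (Q2) is therefore negative.
- In particular, both exponents in the bound $dh^{3/2}$ of Anonymous (2026) are optimal under its assumptions. No additional smoothness improves that rate while $d\le N\le d^2$.

Only evaluations of $U$ and its derivatives are counted. Exact arithmetic and functionals of $W$ are free. The lower bound concerns approximation of the solution of (1) for a given $W$. It does not restrict sampling from $\pi$, for which arguments in distribution give better rates (Chen et al., 2026; OpenAI, 2026; Guo et al., 2026).

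Section 2 fixes the model and derives the scheme. Section 3 states the results. Appendices A and B prove the upper and lower bounds.

## 2 LANGEVIN MONTE CARLO VIA RANDOMIZED ABEL–GONCHAROV QUADRATURE

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a multilinear map, and $\|\cdot\|_p$ for the $L^p(\Omega)$ norm. The contraction of a $j$-linear map $S$ with a $j$-tensor $M$ is $S[M]$. Throughout, $f:=-\nabla U$. The symbol $\widetilde O$ hides logarithmic factors.

An *algorithm* knows $(W_t)_{t\le1}$ and may use independent randomness. It chooses at most $N$ query points adaptively and measurably, and returns $\widehat X\in\mathbb R^d$. A *gradient query* at $x$ returns $\nabla U(x)$. A *Hessian query* returns $U(x)$, $\nabla U(x)$ and $\nabla^2U(x)$.

### 2.2 Randomized methods of every order: idea of the construction

The basic task is to approximate $I[Z](t):=\int_0^tf(Z_s)\,\mathrm ds$ along a known path $Z$. Let $h=1/N$ and $t_n=nh$. Let $t_n^\tau=t_n+\tau_nh$, where the $\tau_n$ are independent and uniform on $[0,1]$. The randomized midpoint rule has the centered local error

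$$\Delta_n\varphi:=\int_{t_n}^{t_{n+1}}\varphi(Z_s)\,\mathrm ds-h\,\varphi(Z_{t_n^\tau}).$$

Reducing such errors by polynomial control variates is classical (Bakhvalov, 1959; Heinrich & Milla, 2008). In high dimension the difficulty is their cost. By finite differences, the full tensor $\nabla^jf(x)$ costs $O(d^j)$ gradients. A single contraction costs only $O(d^{j-1})$, because

$$\nabla^jf(x)[M]=\sum_{i_1,\dots,i_{j-1}}\nabla^jf(x)\big[e_{i_1},\dots,e_{i_{j-1}},M_{i_1\cdots i_{j-1}\bullet}\big].\tag{3}$$

We therefore use a different base point for each order of derivative. The point for order $j$ is kept for $d^{j-1}$ steps, and all corrections of that order are merged into one contraction. Reusing a derivative over many steps is reminiscent of lazy Hessian updates in optimization (Doikov et al., 2023).

**Interpolation.** Given nodes $x_0,\dots,x_{s-1}$, there is a unique polynomial $P$ of degree less than $s$ such that $\nabla^jP(x_j)=\nabla^jg(x_j)$ for $j<s$. Indeed, these conditions determine its homogeneous parts from the highest degree downward. This is multivariate Abel–Goncharov interpolation (see Cavaretta et al., 1980). We can write

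$$P(x)=\sum_{j<s}\nabla^jg(x_j)[G_j(x)].$$

Here $G_0=1$. The symmetric $j$-tensor $G_j(x)$ is defined by requiring that, for each symmetric $S$, the polynomial $x\mapsto S[G_j(x)]$ has constant $j$-th derivative $S$ and vanishing $i$-th derivative at $x_i$ for $i<j$. It depends only on $x,x_0,\dots,x_{j-1}$.

**Quadrature.** Assume $N\ge d^{r-1}$ and, if $r\ge2$, that $d^{r-2}$ divides $N$. Set

$$h_0:=h,\qquad h_j:=d^{j-1}h\ \ (1\le j<r),\qquad H:=h_{r-1},\qquad R_j:=\sqrt{dh_j}.$$

Then

$$E_r=\sqrt h\prod_{j=0}^{r-1}R_j,\qquad R_j\le1\ \ (j\ge1),\qquad H\le N^{-1/r}.\tag{4}$$

A *$j$-interval* is an interval $[ih_j,(i+1)h_j)\subset[0,H)$ with integer $i$. For step $n$, let $x_j$ be the value of $Z$ at the left end of the $j$-interval containing that step. Let $G_{j,n}$ be the corresponding tensors.

Let $Q_n$ be the interpolant of $f$ at the *shifted* nodes. It has degree at most $r-2$ and satisfies

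$$\nabla^jQ_n(x_{j+1})=\nabla^jf(x_{j+1}),\qquad 0\le j\le r-2,$$

with $Q_n=0$ if $r=1$. Put $\rho_n:=f-Q_n$. The polynomial $\nabla^jQ_n$ involves only the nodes $x_{j+1},\dots,x_{r-1}$. Hence $S_{j,B}:=\nabla^j\rho_n(x_j)$ is the same for all steps $n$ in a $j$-interval $B$. For $t\in[0,H]$, define

$$\widehat I[Z](t):=\int_0^tQ_{\lfloor s/h\rfloor}(Z_s)\,\mathrm ds+h\sum_{t_{n+1}\le t}\rho_n(Z_{t_n^\tau})+\sum_{j=1}^{r-1}\ \sum_{\substack{j\text{-intervals}\\B\subset[0,t)}}S_{j,B}\Big[\sum_{n\text{ in }B}\Delta_nG_{j,n}\Big].\tag{5}$$

For $r=2$ this gives

$$\widehat I[Z](h)=hf(Z_{t_0^\tau})+\nabla f(Z_0)\int_0^h(Z_s-Z_{t_0^\tau})\,\mathrm ds,$$

which is the control variate idea of Anonymous (2026).

**• Randomized Abel–Goncharov LMC (RAG-LMC).** Start from $Y_0=0$. On the block $[mH,(m+1)H]$, perform $r^2+1$ Picard iterations, each with fresh variables $\tau_n$:

$$\begin{cases}Z^0_t=Y_m+\sqrt2\,(W_{mH+t}-W_{mH}),&0\le t\le H,\\ Z^{i+1}=Z^0+\widehat I[Z^i],&0\le i\le r^2,\\ Y_{m+1}=\operatorname{Proj}\big(Z^{r^2+1}_H\big).\end{cases}\tag{6}$$

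Here $\operatorname{Proj}$ is the projection onto the centered ball of radius $e^L(L\sqrt d+\sqrt2\sup_{t\le1}|W_t|)$, with $L$ as in Assumption 3.1. All derivatives of $f$ are replaced by finite differences, as specified in Appendix A.

## 3 MAIN RESULTS

Fix an integer $r\ge1$ and a constant $L\ge1$.

**Assumption 3.1 (Smoothness of order $r$).** The potential $U\in C^{r+1}(\mathbb R^d)$ satisfies $|\nabla U(0)|\le L\sqrt d$ and $\sup_x\|\nabla^jU(x)\|\le L$ for $2\le j\le r+1$.

Let $\mathcal F_r$ be this class. No convexity is required, and $r=2$ gives the gradient and Hessian Lipschitz conditions. Define $e_r^{\rm grad}(N,d)$ and $e_r^{\rm Hess}(N,d)$ as

$$\inf_{\text{algorithms}}\ \sup_{U\in\mathcal F_r}\|X_1-\widehat X\|_2$$

over algorithms with $N$ gradient or Hessian queries, respectively. Clearly $e_r^{\rm Hess}\le e_r^{\rm grad}$.

We begin with the quadrature. Call a random path $Z$ on $[0,H]$ *regular* if, for every $p\ge2$ and every $j$-interval $B$,

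$$\big\|\sup_t|Z_t|\big\|_p\le C_p\sqrt d,\qquad \big\|\sup_{s,t\in B}|Z_s-Z_t|\big\|_p\le C_pR_j,$$

with constants independent of $d$ and $N$.

**Proposition 3.2 (Quadrature error).** *Let $U\in\mathcal F_r$, and let $N$ be as in Section 2.2. Let $Z$ be regular and measurable with respect to a $\sigma$-field $\mathcal A$ independent of $(\tau_n)$. Then $\mathcal R:=I[Z]-\widehat I[Z]$ satisfies, for all $n$ and $p\ge2$,*

$$\Big\|\sup_{t_n\le t<t_{n+1}}|\mathcal R(t)|\Big\|_p\le CE_r,\qquad \|\mathcal R(H)\|_p\le C\sqrt H\,E_r,\qquad \mathbb E[\mathcal R(H)\mid\mathcal A]=0.$$

*The constant depends only on $r,L,p$ and the regularity constants.*

**Theorem 3.3 (Upper bound).** *Let $U\in\mathcal F_r$, and let $N$ be as in Section 2.2. RAG-LMC uses at most $C_rN$ gradient queries and satisfies*

$$\max_{m\le1/H}\|X_{mH}-Y_m\|_2\le C_{r,L}\,E_r(N,d).$$

*Consequently, $e_r^{\rm grad}(N,d)\le C_{r,L}\,\mathcal E_r(N,d)$ for all $N,d\ge1$.*

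**Theorem 3.4 (Lower bound).** *For every $r\ge1$ and $\delta>0$ there are $c>0$ and $d_0$ such that*

$$e_r^{\rm Hess}(N,d)\ge c\,N^{-\delta}\,\mathcal E_r(N,d)\qquad\text{for all }d\ge d_0,\ N\ge1.$$

*The bound already holds for the potentials in $\mathcal F_r$ with $\frac14I\preceq\nabla^2U\preceq\frac34I$.*

The proof perturbs a quadratic potential by a Gaussian random field. An accurate algorithm must choose queries whose observations nearly span the derivative of $X_1$ with respect to that field. This derivative contains local moment tensors of the path, and these fluctuate in more directions than $N$ query points can account for.

**Corollary 3.5 (Optimal dimension dependence at each order).** *Let $\gamma\in\{1,\frac32,2,\dots\}$. For either type of query, a bound $e_r(N,d)\le Cd^\beta N^{-\gamma}$ holds for all $N,d$ if and only if*

$$r\ge2\gamma-1\qquad\text{and}\qquad\beta\ge\gamma^2-\tfrac32\gamma+1.$$

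*Proof.* For $k=2\gamma-1$ we have $E_k=d^{\gamma^2-3\gamma/2+1}N^{-\gamma}$, so Theorem 3.3 gives sufficiency. For necessity, apply Theorem 3.4 with $d=d_0$ and $N\to\infty$. Since $\delta$ is arbitrary, $r\ge k$. Then take $N=d^k$, for which $\mathcal E_r=E_k$, and let $d\to\infty$. □

The scheme also gives mixing time bounds beyond log-concavity.

**Proposition 3.6 (Mixing time).** *Let $U\in\mathcal F_r$, and let $(p_t)$ be the semigroup of (1). Suppose that, for positive dimension-free constants $\mu,\mu',\mathcal K,\omega$,*

$$\langle x,\nabla U(x)\rangle\ge\mu|x|^2-\mu'd,\qquad \mathcal W_2(\nu p_t,\pi)\le\mathcal Ke^{-\omega t}\mathcal W_2(\nu,\pi)$$

*for all $x,t,\nu$. Then $\mathcal W_2$-accuracy $\epsilon\in(0,\frac12)$ is attained with*

$$\widetilde O\Big(\min_{1\le k\le r}\big(d^{\frac12+\frac{k(k-1)}4}\epsilon^{-1}\big)^{\frac2{k+1}}\Big)$$

*gradient queries.*

The term $k=2$ is the bound $\widetilde O(d^{2/3}\epsilon^{-2/3})$ of Anonymous (2026).

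## A PROOFS OF THE UPPER BOUNDS

Constants in this appendix are independent of $d$ and $N$.

**Lemma A.1.** *Let $g$ be a $C^s$ map from $\mathbb R^d$ to a normed space. Suppose $\|\nabla^sg\|\le K$ everywhere and $\nabla^ig(x_i)=0$ for $i<s$. Then*

$$\|g(x)\|\le K\prod_{i<s}\operatorname{diam}\{x,x_0,\dots,x_i\}.$$

*Proof.* Let $K_i$ be the convex hull of $\{x,x_0,\dots,x_i\}$. The mean value inequality gives $\sup_{K_i}\|\nabla^ig\|\le\operatorname{diam}(K_i)\sup_{K_i}\|\nabla^{i+1}g\|$. Iterate, using $K_i\subset K_{i+1}$. □

**Proof of Proposition 3.2.** Fix a step $n$ and a time $s$ in it. Let $O_j$ be the oscillation of $Z$ on the $j$-interval containing the step. It bounds $\operatorname{diam}\{Z_s,x_0,\dots,x_j\}$. Write $S_j=\nabla^j\rho_n(x_j)$ and

$$\widetilde\rho_n:=\rho_n-\rho_n(x_0)-\sum_{j=1}^{r-1}S_j[G_{j,n}].$$

We have $\nabla^r\widetilde\rho_n=\nabla^rf$ and $\nabla^i\widetilde\rho_n(x_i)=0$ for $i<r$. Lemma A.1 gives

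$$|\widetilde\rho_n(Z_s)|\le L\prod_{i=0}^{r-1}O_i.\tag{7}$$

For $r\ge2$ we also have $\|\nabla^{r-1}\rho_n\|=\|\nabla^{r-1}f\|\le L$. Apply Lemma A.1 first to $\rho_n$ and $\nabla^j\rho_n$ with the shifted nodes, and then to $S_j[G_{j,n}]$. This yields

$$|\rho_n(Z_s)|\le L\prod_{i\ge1}O_i,\qquad \|S_j\|\le L\prod_{i>j}O_i,\qquad \big|S_j[G_{j,n}(Z_s)]\big|\le L\prod_{i\ne j}O_i.\tag{8}$$

By Hölder's inequality and regularity, the $L^p$ norm of each product is at most a constant times the same product of the $R_i$.

Let $t\in[t_n,t_{n+1})$, and let $B_j$ be the $j$-interval containing $t$. Since $\Delta_l$ annihilates constants, (5) gives

$$\mathcal R(t)=\int_{t_n}^t\rho_n(Z_s)\,\mathrm ds+\sum_{l<n}\Delta_l\widetilde\rho_l+\sum_{j=1}^{r-1}\ \sum_{l<n,\ l\text{ in }B_j}\Delta_l\big(S_{j,B_j}[G_{j,l}]\big).\tag{9}$$

For $r\ge2$, the supremum over $t$ of the first term has $L^p$ norm at most $Ch\prod_{i\ge1}R_i=CE_r/\sqrt d$. For $r=1$ it has norm at most $Ch\sqrt d=CE_1$, by linear growth of $f$.

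Given $\mathcal A$, each sum over $l$ has independent centered terms $D_l$. The Burkholder inequality in Hilbert space gives $\|\sum D_l\|_p\le C_p(\sum\|D_l\|_p^2)^{1/2}$. By (7), the second term of (9) therefore has norm at most

$$C\sqrt{H/h}\;h\prod_iR_i=C\sqrt H\,E_r.$$

By (8), the $j$-th sum in the third term has norm at most

$$C\sqrt{h_j/h}\;h\prod_{i\ne j}R_i=CE_r\sqrt{h_j}/R_j=CE_r/\sqrt d.$$

At $t=H$ all intervals are complete, so $\mathcal R(H)=\sum_l\Delta_l\widetilde\rho_l$. This proves the remaining claims. □

**Proof of Theorem 3.3.**

**• Part I: Cost.** We count one Picard iteration over all blocks.

- The values $f(Z_{t_n^\tau})$ cost $N$ queries.
- For $0\le j\le r-2$, the full tensor $\nabla^jf$ is needed at $N/d^j$ points, each requiring $d^j$ directional derivatives.
- For $1\le j\le r-1$, there are $N/d^{j-1}$ contractions, each requiring $d^{j-1}$ directional derivatives by (3).

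For unit vectors $v_i$ and $j\le r-1$, the quotient

$$\varepsilon^{-j}\sum_{J\subset\{1,\dots,j\}}(-1)^{j-|J|}f\Big(x+\varepsilon\sum_{i\in J}v_i\Big)$$

is within $jL\varepsilon$ of $\nabla^jf(x)[v_1,\dots,v_j]$. Formula (5) is linear in these derivatives, with known coefficients. The algorithm can thus choose $\varepsilon$ so that (5) changes by at most $HE_r$, uniformly in $t$. The total cost is at most $C_rN$.

**• Part II: One block.** The projection ensures $\|Y_m\|_p\le C_p\sqrt d$, so $Z^0$ is regular. Suppose that $Z^i$ is regular, and let $\mathcal R^i$ be its quadrature error, including the finite-difference error. Summing $p$-th moments over at most $N$ steps and using (4),

$$\big\|\sup_t|\mathcal R^i(t)|\big\|_p\le CN^{1/2}E_r\le CR_0.$$

Since $Z^{i+1}=Z^0+I[Z^i]-\mathcal R^i$ and $h_j\sqrt d\le R_j$, the path $Z^{i+1}$ is regular. The number of iterations depends only on $r$, so all constants are uniform over iterations and blocks.

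Let $\bar X=Z^0+I[\bar X]$ be the exact solution on the block, started from $Y_m$. Put $a_i:=\sup_t\|Z_t^i-\bar X_t\|_2$. Then $a_0\le CH\sqrt d$ and $a_{i+1}\le LHa_i+CE_r$. By (4), $H^{r^2}\sqrt d\le N^{-r}\sqrt d\le E_r$, so $a_{r^2}\le CE_r$. Applying Proposition 3.2 to the last iteration gives

$$Z_H^{r^2+1}-\bar X_H=M_m+B_m,\qquad \|M_m\|_2\le C\sqrt H\,E_r,\qquad \|B_m\|_2\le CHE_r.$$

Here $M_m$ is centered given $W$ and all uniform variables used earlier.

**• Part III: Global error.** By Gronwall's inequality, the ball in (6) contains $X_t$ for all $t\le1$, so projection does not increase the error. Also $|\bar X_H-X_{(m+1)H}|\le e^{LH}|Y_m-X_{mH}|$, and $\bar X_H-X_{(m+1)H}$ is orthogonal to $M_m$ in $L^2$. For $\epsilon_m:=\|Y_m-X_{mH}\|_2$ we obtain

$$\epsilon_{m+1}^2\le(1+H)\big(e^{2LH}\epsilon_m^2+\|M_m\|_2^2\big)+(1+H^{-1})\|B_m\|_2^2\le(1+CH)\epsilon_m^2+CHE_r^2.$$

Iterating at most $1/H$ times gives $\epsilon_m\le CE_r$.

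For an arbitrary budget $N$, put $N'=\lfloor N/C_r\rfloor$. If $N'=0$, the output $\widehat X=0$ suffices. Otherwise let $k\le r$ be largest with $d^{k-1}\le N'$, so that $E_k(N',d)=\mathcal E_r(N',d)$. If $k\ge2$, round $N'$ down to a multiple of $d^{k-2}$, which loses at most a factor 2. Since $\mathcal F_r\subset\mathcal F_k$, the scheme of order $k$ has error at most $C\mathcal E_r(N,d)$. □

**Proof of Proposition 3.6.** Integration by parts and dissipativity give $\pi(|x|^{2q+2})\le C(d+q)\,\pi(|x|^{2q})$. Hence, for $\lambda=C\log(d/\epsilon)$, projection onto the ball of radius $\lambda\sqrt d$ moves $\pi$ by at most $\epsilon/8$ in $\mathcal W_2$.

Fix $T$ with $\mathcal Ke^{-\omega T}\le\frac12$. For a starting point $x$ in that ball, the dynamics on $[0,T]$ rescales to (1) on $[0,1]$ with potential $U(x+\sqrt T\,\cdot)$. Add dummy coordinates to reach dimension $d'=\lceil(1+\lambda)^2d\rceil$. This potential then satisfies Assumption 3.1 with a constant depending only on $L,T,r$. By Theorem 3.3, the stated number of queries gives strong error at most $\epsilon/8$ at time $T$.

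Start from $0$, and alternate this approximation with the projection. The resulting laws satisfy $\mathcal W_2(\nu_{n+1},\pi)\le\frac12\mathcal W_2(\nu_n,\pi)+\epsilon/4$. Thus $O(\log(d/\epsilon))$ rounds suffice. □

## B PROOF OF THE LOWER BOUND

Write $\mathsf n(A,\lambda)$ for the number of singular values of $A$ that are at least $\lambda$. We use the following consequence of the Cauchy–Schwarz inequality:

$$\mathbb EY\ge\theta>0\quad\Longrightarrow\quad\mathbb P(Y>0)\ge\theta^2/\mathbb E[Y_+^2].\tag{10}$$

We also use three classical results.

- **Bézout's theorem.** A system of $s$ polynomial equations of degree at most $p$ in $s$ variables has at most $p^s$ nondegenerate solutions.
- **Sign patterns** (Warren, 1968; Pollack & Roy, 1993). A family of $s$ polynomials of degree at most $\Delta\ge1$ in $n$ real variables realizes at most $(Cs\Delta)^n$ sign vectors.
- **Remez's inequality.** If $P$ has degree at most $n$ and $E$ is a measurable subset of an interval $I$, then $\sup_I|P|\le(4|I|/|E|)^n\sup_E|P|$.

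### B.1 Two lemmas on polynomial maps

These lemmas follow the parameter-counting method of Warren (1968) and Yomdin & Comte (2004). Their constants are absolute.

**Lemma B.1.** *Let $P:\mathbb R^D\to\mathbb R^M$ be a polynomial map of degree at most $p$, and let $\zeta$ be standard Gaussian. For $1\le s\le D$ and $\lambda,\varrho>0$,*

$$\mathbb P\big(|P(\zeta)|\le\varrho,\ \mathsf n(\nabla P(\zeta),\lambda)\ge s\big)\le4^D\Big(\frac{Cp\varrho}{\lambda\sqrt s}\Big)^s.$$

*Proof.* On this event, the principal $s\times s$ minors of $\nabla P^\top\nabla P$ sum to at least $\lambda^{2s}$. So the minor of some coordinate set $J$ is at least $2^{-D}\lambda^{2s}$. Fix $J$ and the coordinates outside it. Let $A\subset\mathbb R^s$ be the set where this minor bound holds and $|P|\le\varrho$.

Let $\Gamma$ be an $s\times M$ standard Gaussian matrix. Bézout's theorem and the area formula give

$$\int_{\{|\Gamma P|\le2\sqrt s\varrho\}}|\det\Gamma\nabla_JP|\le p^s\operatorname{vol}\big(B^s(2\sqrt s\varrho)\big)\le(Cp\varrho)^s.$$

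At each point of $A$, we have $|\Gamma P|\le2\sqrt s\varrho$ with probability at least $3/4$. The absolute determinant is distributed as the square root of the minor times $\prod_{i\le s}\chi_i$, with independent chi variables $\chi_i$. Since $\mathbb E\chi_i^{-1/2}\le Ci^{-1/4}$, this product exceeds $(c\sqrt s)^s$ with probability at least $3/4$. Taking expectations,

$$\tfrac12\,2^{-D/2}(c\lambda\sqrt s)^s\operatorname{vol}(A)\le(Cp\varrho)^s.$$

The Gaussian density is at most one, and there are at most $2^D$ sets $J$. □

**Lemma B.2.** *Let $B(x)$ be a matrix with $M$ rows whose entries are polynomials of degree at most $\Delta\ge1$ in $x\in\mathbb R^n$. For $\varepsilon\in(0,1)$, the orthogonal projections onto the ranges of the matrices $B(x)$ admit an $\varepsilon$-net of size $(CM\Delta/\varepsilon)^{C(n+1)}$ in operator norm.*

*Proof.* For $t\ne0$, the entries of $BB^\top(BB^\top+t^2I)^{-1}$ lie in $[-1,1]$. They are ratios of polynomials in $(x,t)$ of degree at most $2M\Delta$, with positive denominator. Compare each entry with a grid of mesh $\varepsilon/M$. The sign pattern bound partitions these matrices into the stated number of classes, each of diameter at most $\varepsilon$. Letting $t\to0$ shows that every projection lies in the closure of a class. Choose one projection from each closure that contains one. □

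### B.2 The random potential

Until Section B.6, assume $d_0\le d\le N$. Fix $0<\eta<1/(100r)$, then a large integer $p=p(r,\eta)\ge r+2$, and then a large $d_0$. The constants $c,C$ may depend on $r,\eta,p$. The exponent $C_0$ depends only on $r$ and may change between occurrences. The notation $o(1)$ refers to $N\to\infty$, uniformly in $d$.

Call a quantity *negligible* if it is $O(N^{C_0-\eta p/2})$. Every matrix below has size at most $N^{C_0}$, and every scale compared with a negligible quantity is at least $N^{-C_0}$. We choose $p$ so that negligible quantities are of smaller order than all these scales.

Let $k\le r$ be largest with $d^{k-1}\le N$. Then $\mathcal E_r=E_k$, and $k=1$ only if $r=1$. Put $b:=\lfloor d/(4r)\rfloor$ and $b_l:=b$ for $1\le l\le k-2$. If $k\ge2$, put

$$b_{k-1}:=\begin{cases}1,&k=r,\\ \min\{b,\lfloor N/d^{k-1}\rfloor\},&k<r.\end{cases}$$

Define time scales, a length scale and an amplitude by

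$$s_0:=N^{-1-7\eta},\quad s_l:=3b_ls_{l-1},\quad S:=s_{k-1},\quad \ell:=N^\eta\sqrt{dS},\quad \sigma:=\frac{\ell^{r+1}}{\sqrt d\log N}.$$

We have $dS\le CN^{-7\eta}$. When $k<r$, we have $N<d^k$, and hence $dS\asymp N^{-7\eta}$. It follows that

$$S\le CN^{-1/r},\qquad N^{-1}\le\ell\le1,\qquad \ell^{r-k}\ge cN^{-3r\eta}.\tag{11}$$

Let $F$ be the smooth centered Gaussian field on $\mathbb R^d$ with covariance $(1+|w-w'|^2)^{-1}$, and let $\mathcal H$ be its reproducing kernel Hilbert space. Gaussian fields also serve as hard instances for sampling in Zhou & Suzuki (2026). Let $\mathcal C$ be the symmetric convex set of smooth functions whose derivatives of orders $0,\dots,p+3$ have norm at most $\sqrt d\log N$ on $\{|w|\le2N^2\}$.

The process $\nabla^jF(w)[v_1,\dots,v_j]$, indexed by $w$ and unit vectors $v_i$, has variance at most $C$. Its canonical metric is at most $C$ times the Euclidean one. These bounds are dimension-free because the restriction of $F$ to an affine subspace is the same field in that dimension. Dudley's entropy bound gives an expected supremum of $O(\sqrt{d\log N})$ on the ball. Therefore

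$$\mathbb P(F\in\mathcal C/4)=1-o(1).\tag{12}$$

Let $\chi$ be a smooth radial cutoff, equal to 1 on $|w|\le N^2$ and 0 on $|w|\ge2N^2$, with derivatives bounded uniformly in $d,N$. Let $a$ be uniform on $[\frac12N^{-\eta},N^{-\eta}]$, independently of everything else. Set

$$U(x):=\tfrac14|x|^2+a\sigma\,(\chi F)(x/\ell).\tag{13}$$

For $F\in\mathcal C$, the $j$-th derivative of the perturbation has norm at most $Ca\ell^{r+1-j}=o(1)$ for $1\le j\le r+1$. Thus $U\in\mathcal F_r$ and $\frac14I\preceq\nabla^2U\preceq\frac34I$. Moreover,

$$\sigma\ell^{-2}\|\nabla^j(\chi F)\|\le C,\qquad j\le p+3.\tag{14}$$

For a continuous path $\xi$, let $J$ solve

$$\partial_tJ_t=J_t\big(\tfrac12I+a\sigma\ell^{-2}\nabla^2(\chi F)(\xi_t)\big),\qquad J_1=I,$$

and define

$$\Psi_i(g):=\int_0^1\big\langle e_i,J_t\nabla(\chi g)(\xi_t)\big\rangle\,\mathrm dt.\tag{15}$$

At $\xi=X/\ell$, the derivative of the $i$-th coordinate of $X_1$ with respect to $F$, in direction $g$ and with $W$ fixed, is $-a\sigma\ell^{-1}\Psi_i(g)$. Let $\Lambda_i\in\mathcal H$ represent this functional.

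### B.3 From the error to a distance in $\mathcal H$

Fix an algorithm with $N$ Hessian queries, extended arbitrarily to inadmissible answers. Put

$$\mathrm{err}^2:=\mathbb E\big[\mathbf 1_{F\in\mathcal C}|X_1-\widehat X|^2\big].$$

Let $\mathcal O\subset\mathcal H$ be the span of the representers of $g\mapsto\partial^\alpha g(x_n/\ell)$, $|\alpha|\le2$, where $x_1,\dots,x_N$ are the query points.

**Lemma B.3.** *If $\mathbb P\big(\sum_i\operatorname{dist}(\Lambda_i,\mathcal O)^2\ge\vartheta^2\big)\ge c$, then $\vartheta\le C(N^\eta\,\mathrm{err}+N^{-\eta p})$.*

*Proof.* Condition on $a$, $W$, the algorithm's randomness, and the derivatives of $F$ up to order two at the points $x_n/\ell$. Each query is determined by earlier observations. Successive Gaussian conditioning therefore gives $F=F_\parallel+F_\perp$, where $F_\parallel$ is determined by the conditioning and $F_\perp$ is centered Gaussian with Cameron–Martin space $\mathcal O^\perp$.

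Let $F_\perp'$ be a conditionally independent copy of $F_\perp$, and set

$$F_\theta:=F_\parallel+\cos\theta\,F_\perp+\sin\theta\,F_\perp',\qquad G(\theta):=X_1(F_\theta)-\widehat X.$$

Each $F_\theta$ produces the same queries and output as $F$. It also has the same joint law with $a$, $W$ and the algorithm's randomness.

Let $\Omega_0$ be the event that $F_0,F_{\pi/2},F_\pi\in\mathcal C/4$. By (12), it has probability $1-o(1)$. On $\Omega_0$, the field $F_\theta$ and all its $\theta$-derivatives lie in $\mathcal C$. Hence $\|\mathbf 1_{\Omega_0}G(\theta)\|_2\le\mathrm{err}$. Differentiating the equation for $X/\ell$ and using (14) also gives $|G^{(p+1)}|\le C$ on $\Omega_0$. Numerical differentiation at the nodes $\theta=jN^{-\eta}$, $0\le j\le p$, now yields

$$\|\mathbf 1_{\Omega_0}G'(0)\|_2\le C(N^\eta\,\mathrm{err}+N^{-\eta p}).$$

Given $F$ and the conditioning above, $G'(0)$ is centered Gaussian with second moment $\sum_i\operatorname{dist}(\Lambda_i,\mathcal O)^2$. By the Paley–Zygmund inequality, $|G'(0)|\ge\vartheta/2$ with probability at least $3c/16$. Intersecting with $\Omega_0$ proves the claim. □

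### B.4 Local test functions

Consider the time blocks $[T_\nu,T_\nu+S]$, where

$$T_\nu:=\nu SN^{6\eta},\qquad1\le\nu\le n_*:=\lfloor(2SN^{6\eta})^{-1}\rfloor.$$

By (11), $n_*\ge1$. Call $o_\nu:=\xi_{T_\nu}$ the *centers*, and call them *separated* if their mutual distances are at least $N^\eta$.

Select disjoint groups of coordinates $y\in\mathbb R^b$, $v\in\mathbb R^b$ and $z^1,\dots,z^{k-1}\in\mathbb C^{2b}$, with $y$ first. A complex coordinate is a pair of real ones. For $\alpha\in\{1,\dots,2b\}^{k-1}$, write $z_\alpha:=\prod_lz^l_{\alpha_l}$, an empty product being 1. Consider the polynomials

$$P=y_iv_j\operatorname{Re}z_\alpha\qquad\text{and}\qquad P=y_iv_j\operatorname{Im}z_\alpha.$$

Each is a signed sum of at most $2^k$ multilinear monomials of degree $k+1$. No two share a monomial.

Fix a polynomial $\mathsf B$ such that $\mathsf B$ vanishes to order $p$ at 0 and $1-\mathsf B$ vanishes to order $p$ at 1. Put $\phi(w):=\mathsf B\big(1/(1+|w|^2)\big)$. Let $\mathcal G$ be the indexed family of all functions $g(w)=(\phi P)(w-o_\nu)$. Their derivatives of each fixed order are bounded by $C$.

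**Lemma B.4.** *If the centers are separated, the map $\mathsf T:\mathcal H\to\mathbb R^{\mathcal G}$ given by $\mathsf T\Lambda=(\langle\Lambda,g\rangle_{\mathcal H})_{g\in\mathcal G}$ has norm at most $C$.*

*Proof.* Let $\mathcal H_t$ be the space with kernel $e^{-t|w-w'|^2}$. The kernel of $\mathcal H$ is the mixture of these kernels with weight $e^{-t}\mathrm dt$, so

$$\Big\|\int_0^\infty g_te^{-t}\mathrm dt\Big\|_{\mathcal H}^2\le\int_0^\infty\|g_t\|_{\mathcal H_t}^2e^{-t}\mathrm dt.$$

Also $\phi(w)=\int_0^\infty q(t)e^{-t|w|^2}e^{-t}\mathrm dt$ for a polynomial $q$ divisible by $t^{p-1}$.

For multilinear $\beta$ of degree $k+1$, the functions

$$(2t)^{(k+1)/2}(w-o)^\beta e^{-t|w-o|^2}=(2t)^{-(k+1)/2}\partial_o^\beta e^{-t|w-o|^2}$$

are orthonormal in $\mathcal H_t$ for fixed $o$. Differentiating the kernel shows that, for two centers $o,o'$, their inner products have absolute value at most $Ce^{-t|o-o'|^2/2}$.

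The Gram matrix of $\mathcal G$ is therefore dominated, as a quadratic form, by a matrix of the following kind. Its blocks for a single center are diagonal with entries at most $C$. Its other entries have absolute value at most

$$C\int_0^\infty t^{2p-k-3}e^{-tN^{2\eta}/2}\,\mathrm dt,$$

which is negligible. □

For $\mathbf x=(x_1,\dots,x_N)$, let $V(\mathbf x)\subset\mathbb R^{\mathcal G}$ be the span of the vectors $(\partial^\alpha g(x_n/\ell))_{g\in\mathcal G}$ with $|\alpha|\le2$. Its dimension is at most $3Nd^2$. At the algorithm's query points, $\mathsf T\mathcal O=V(\mathbf x)$. Writing $\Psi_i:=(\Psi_i(g))_{g\in\mathcal G}$, we get, for separated centers,

$$\operatorname{dist}(\Lambda_i,\mathcal O)\ge c\,a\sigma\ell^{-1}\operatorname{dist}(\Psi_i,V(\mathbf x)).\tag{16}$$

### B.5 No choice of query points captures the moment tensors

In this subsection, fix $F\in\mathcal C$. Let $X$ have the Ornstein–Uhlenbeck law $\mathbb Q$ of (1) with potential $|x|^2/4$, independently of $a$. We evaluate (15) at $\xi=X/\ell$.

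Give each time block a tree structure. The block itself has level $k-1$. An interval of level $l\ge1$ has length $s_l$ and is split into $b_l$ equal pieces. The middle thirds of these pieces are its children, of level $l-1$. Each block has $m:=\prod_lb_l$ leaves, of length $s_0$.

A coordinate of $X$ has squared Cameron–Martin norm $\frac12\int|\psi'+\psi/2|^2$. Functions $\psi_n$ with essentially disjoint supports are orthogonal in this norm. If their norms are at most one, that coordinate can therefore be realized as

$$\sum_n\zeta_n\psi_n+X',\tag{17}$$

with independent standard Gaussians $\zeta_n$ and an independent centered Gaussian process $X'$.

For a leaf $n$, let $\psi_n$ be the symmetric tent function on it of height $\sqrt{s_0}/4$. Its norm is at most one. Let $A_\nu$ be the complex matrix whose columns, indexed by the leaves of block $\nu$, are

$$\Big(\ell^{-1}\int e^{-(1-t)/2}\psi_n(t)\,z_\alpha(\xi_t-o_\nu)\,\mathrm dt\Big)_\alpha.$$

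Define

$$\lambda_0:=\ell^{-k}s_0^{3/2}\prod_{l=1}^{k-1}\sqrt{ds_{l-1}},\qquad D:=n_*mb\asymp dN^{1+\eta}.$$

**Lemma B.5.** $\ \mathbb E\log\det(A_\nu^*A_\nu)\ge2m\log(c\lambda_0)$.

*Proof.* The case $k=1$ is immediate. For $1\le l\le k-1$ and an interval $I$ of level $l-1$, let $\varphi_I$ equal $\sqrt{s_{l-1}}/4$ on $I$ and decrease linearly to zero on the two adjacent thirds. These functions have norm at most one. Applying (17) to real and imaginary parts gives

$$z^l(X_t)=\sum_I\gamma_I\varphi_I(t)+\widetilde z^{\,l}_t.$$

The vectors $\gamma_I\in\mathbb C^{2b}$ have independent standard Gaussian real coordinates. The remainder $\widetilde z$ is independent of them, and its law is invariant under multiplication by $e^{i\theta}$.

Replace $\widetilde z$ by $u\widetilde z$, with $u\in\mathbb C$. The entries of $A_\nu$ are then polynomials in $u$. By the Cauchy–Binet formula, $\det(A_\nu^*A_\nu)$ is a sum of squared moduli of polynomials, so its logarithm is subharmonic in $u$. Averaging over $|u|=1$ shows that the required expectation is at least its value with $\widetilde z=0$.

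Suppose now that $\widetilde z=0$. The column of a leaf $I_0$ with ancestors $I_1\subset I_2\subset\cdots$ is

$$c_{I_0}\,\ell^{-k}s_0^{3/2}\Big(\prod_{l=1}^{k-1}\sqrt{s_{l-1}}\Big)\,\gamma_{I_0}\otimes\cdots\otimes\gamma_{I_{k-2}},\qquad c_{I_0}\ge c.$$

Let $\gamma_I^\perp$ be the component of $\gamma_I$ orthogonal to the vectors of the earlier siblings of $I$. Every earlier leaf lies in an earlier sibling of one of $I_0,\dots,I_{k-2}$. Hence $\bigotimes_l\gamma_{I_l}^\perp$ is orthogonal to all earlier columns. The distance of $\bigotimes_l\gamma_{I_l}$ from their span is thus at least $\prod_l|\gamma_{I_l}^\perp|$.

Each $|\gamma_I^\perp|^2$ is chi-squared with at least $2b$ degrees of freedom, so $\mathbb E\log|\gamma_I^\perp|\ge\log(c\sqrt d)$. The Gram determinant is the product of the squared successive distances, which proves the lemma. □

**Proposition B.6.** *With probability at least $c$ over $(a,X)$, uniformly in $F\in\mathcal C$, the centers are separated and*

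$$\inf_{\mathbf x\in(\mathbb R^d)^N}\ \sum_{i\le b}\operatorname{dist}(\Psi_i,V(\mathbf x))^2\ge\varrho^2,\qquad\varrho:=N^{-3\eta}\lambda_0\sqrt{bD}.$$

*Proof.* Apply (17), with the tents of all leaves, to each coordinate in the group $v$. This gives

$$X=X'+\sum_{n,j}\zeta_{n,j}\psi_ne_{v_j},$$

with $\zeta\in\mathbb R^D$ standard Gaussian and independent of $X'$. The tents vanish at the times $T_\nu$. Hence the centers, the family $\mathcal G$ and the spaces $V(\mathbf x)$ do not depend on $\zeta$.

**• Step 1: A polynomial approximation.** With probability $1-o(1)$, all of the following hold:

- The centers are separated.
- $|\xi_t-o_\nu|\le N^{-\eta/2}$ throughout block $\nu$, for every $\nu$.
- $\sup_t|\xi_t|<N^2$ and $\max_{n,j}|\zeta_{n,j}|\le\log N$.

For the first property, $X_{T_\nu}-X_{T_{\nu'}}$ has covariance at least $cSN^{6\eta}I$. Its norm is therefore below $\ell N^\eta=N^{2\eta}\sqrt{dS}$ with probability at most $(CN^{-\eta})^d$. There are at most $N^4$ pairs, so $d_0\ge10/\eta$ suffices. The other properties follow from Gaussian tail bounds. Call this event $\Omega_1$.

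Hold $\mathcal G$ fixed. By (14), each $\Psi_i(g)$ has Fréchet derivatives up to order $p+1$ bounded by $C$, as a function of $a\in[0,1]$ and of $\xi$ in the supremum norm. Let $\widetilde\Psi(a,\zeta)$ be the Taylor polynomial of total degree $p$ at $(a,\zeta)=(0,0)$, with $X'$ fixed.

On $\Omega_1$, the variables $\zeta$ move $\xi$ by at most $\sqrt{bs_0}\,\ell^{-1}\log N\le N^{-\eta/2}$. Also $a\le N^{-\eta}$. Thus $\Psi-\widetilde\Psi$ and its first $\zeta$-derivatives are negligible there, both at the sampled $a$ and at $a=0$.

Let $\mathcal M(a,\zeta)$ be the matrix with the $bD$ columns $\partial\widetilde\Psi_i/\partial\zeta_{n,j}\in\mathbb R^{\mathcal G}$.

**• Step 2: Many large singular values at $a=0$.** At $a=0$,

$$\frac{\partial\Psi_i(g)}{\partial\zeta_{n,j}}=\ell^{-1}\int e^{-(1-t)/2}\psi_n(t)\,\partial_{y_i}\partial_{v_j}(\chi g)(\xi_t)\,\mathrm dt.$$

On $\Omega_1$, this is negligible if $g$ and $n$ belong to different blocks, by the decay of $\phi$. If they belong to the same block, $\phi$ can be replaced by 1 with negligible error, by its flatness at zero.

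Consequently, $\mathcal M(0,\zeta)$ differs negligibly from a block diagonal matrix $\mathcal M_0$. For each $(\nu,i,j)$, this matrix has one block, consisting of $\operatorname{Re}A_\nu$ stacked on $\operatorname{Im}A_\nu$.

The Gram matrix of that block is the average of $A_\nu^*A_\nu$ and its complex conjugate. By concavity of $\log\det$, its determinant is at least $\det(A_\nu^*A_\nu)$. Let $\mathsf s$ be chosen uniformly from the $bD$ singular values of $\mathcal M_0$. Lemma B.5 gives $\mathbb E\log\mathsf s\ge\log(c\lambda_0)$, while Gaussian moment bounds give $\mathbb E\mathsf s^2\le N^{C_0}$.

Apply (10) to $Y=\log\big(\mathsf s/(2N^{-\eta}\lambda_0)\big)$. It shows that the expected fraction of singular values above $2N^{-\eta}\lambda_0$ is at least $c$. So, with probability at least $c$, the event $\Omega_1$ holds and

$$\mathsf n\big(\mathcal M(0,\zeta),N^{-\eta}\lambda_0\big)\ge D_1:=\lceil cbD\rceil.\tag{18}$$

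**• Step 3: Passing to $a>0$.** Fix $(X',\zeta)$ in $\Omega_1$ satisfying (18). Compress $\mathcal M(a,\zeta)$ to the leading $D_1$ left and right singular directions of $\mathcal M(0,\zeta)$. The determinant of the compression is a polynomial in $a$ of degree at most $pD_1$. Its absolute value at zero is at least $(N^{-\eta}\lambda_0)^{D_1}$.

By Remez's inequality on $[0,N^{-\eta}]$, its absolute value is at least $(17^{-p}N^{-\eta}\lambda_0)^{D_1}$ for at least half of the values $a\in[\frac12N^{-\eta},N^{-\eta}]$. All singular values are at most $N^{C_0}$. Apply (10) again, now to a uniformly chosen singular value of the compression. Since compression cannot increase singular values, we obtain

$$\mathsf n\big(\mathcal M(a,\zeta),\lambda\big)\ge c_1bD,\qquad\lambda:=N^{-2\eta}\lambda_0,\tag{19}$$

for a constant $c_1>0$. Let $\Omega_2$ be the intersection of $\Omega_1$ with (19). We have shown that $\mathbb P(\Omega_2)\ge c$.

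**• Step 4: A fixed subspace.** Condition on $(a,X')$. Let $\Pi$ be a fixed orthogonal projection on $\mathbb R^{\mathcal G}$ of rank at most $3Nd^2$, and put

$$P_\Pi(\zeta):=\big((I-\Pi)\widetilde\Psi_i(a,\zeta)\big)_{i\le b}.$$

Since $bD\asymp d^2N^{1+\eta}$, this rank is at most $c_1bD/2$. On $\Omega_2$, interlacing therefore gives

$$\mathcal M^\top(I-\Pi)\mathcal M\succeq\lambda^2\Pi'$$

for an orthogonal projection $\Pi'$ of rank at least $c_1bD/2$.

The matrix $\nabla P_\Pi^\top\nabla P_\Pi$ is the sum of the $b$ diagonal $D\times D$ blocks of the left side. The corresponding sum for $\Pi'$ has eigenvalues in $[0,b]$ and trace at least $c_1bD/2$. At least $c_1D/4$ of these eigenvalues are thus at least $c_1b/4$. Hence

$$\mathsf n\big(\nabla P_\Pi,\lambda\sqrt{c_1b/4}\big)\ge c_1D/4\qquad\text{on }\Omega_2.$$

Lemma B.1 now gives

$$\mathbb P\big(\Omega_2,\ |P_\Pi(\zeta)|\le2\varrho\ \big|\ a,X'\big)\le4^D(CN^{-\eta})^{c_1D/4}\le e^{-D}.\tag{20}$$

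**• Step 5: All query points at once.** The test functions are rational with positive denominators. After clearing denominators, $V(\mathbf x)$ is the range of a matrix of polynomials of degree at most $N^C$ in the $Nd$ variables $\mathbf x$. By Lemma B.2, the projections onto these spaces have an $N^{-p}$-net of size $\exp(CNd\log N)$. The net depends only on $X'$.

Suppose that $\Omega_2$ holds and the asserted distance bound fails. Since $|\Psi|\le N^{C_0}$ and $\Psi-\widetilde\Psi$ is negligible, some $\Pi$ in the net satisfies $|P_\Pi(\zeta)|\le2\varrho$. By (20), this has probability at most $\exp(CNd\log N-D)=o(1)$. As $\mathbb P(\Omega_2)\ge c$, the proposition follows. □

### B.6 Proof of Theorem 3.4

**• Part I: $d\le N$.** For fixed $a$ and $F\in\mathcal C$, let $\mathbb P_{a,F}$ be the path law of (1) with potential (13). Its drift differs from that of $\mathbb Q$ by at most one. Girsanov's theorem and the Cauchy–Schwarz inequality give $\mathbb Q(A)^2\le2\,\mathbb P_{a,F}(A)$ for every path event $A$.

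The event in Proposition B.6 depends only on $(a,F,X)$. By Jensen's inequality in $a$ and by (12), it has probability at least $c$ under the true dynamics as well. On this event the distance bound holds for every $\mathbf x$, including the points chosen by the algorithm.

By (16), the hypothesis of Lemma B.3 holds with $\vartheta=cN^{-\eta}\sigma\ell^{-1}\varrho$. Using $s_{l-1}\asymp d^{l-1}s_0$, $\sqrt{bD}\ge cd\sqrt N$ and (11), we find

$$\vartheta\ge cN^{-C_0\eta}\,\frac{\ell^{r-k}}{\sqrt d}\cdot d\sqrt N\cdot N^{-3/2}\prod_{l=1}^{k-1}\sqrt{d^l/N}\ \ge\ cN^{-C_0\eta}E_k.$$

The term $N^{-\eta p}$ in Lemma B.3 is negligible. Therefore $\mathrm{err}\ge cN^{-C_0\eta}\mathcal E_r$. Choose $\eta$ so that $C_0\eta\le\delta$. This proves the bound, and proves it on average over the prior (13) conditioned on $F\in\mathcal C$.

**• Part II: $N<d$.** Put $d':=\max\{N,d_0\}\le d$. Place independent potentials from Part I, with dimension and budget both equal to $d'$, on $\lfloor d/d'\rfloor$ disjoint groups of coordinates. Use $|x|^2/4$ on the remaining coordinates. A direct sum of tensors of order at least two has operator norm equal to the largest norm of its summands. The resulting potential thus lies in $\mathcal F_r$ and has the stated Hessian bounds.

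An algorithm for this potential yields an algorithm for any one group, with at most $N\le d'$ queries, by simulating the other groups itself. Since $\mathcal E_r(d',d')=(d')^{-1/2}$, Part I bounds the mean-square error of each group below by $c(d')^{-1-2\delta}$. Summing over the groups gives a root mean-square error of at least

$$c\sqrt d\,(d')^{-1-\delta}\ge c'N^{-\delta}\,\frac{\sqrt d}N=c'N^{-\delta}\,\mathcal E_r(N,d).\qquad\square$$
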